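# Number of contacts with the state constraint in optimal planetary landing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leparoux, Hérissé and Jean proved that a nonsingular optimal landing with constant mass has at most three contacts with the ground, touchdown included. They expected this bound to survive a small variation of the mass. We show that it does not, and we determine the correct bound. With a varying mass, an extremal whose switching function and velocity adjoint vanish on no interval has at most four contacts. For an explicit range of thrust-to-weight ratios, four contacts occur on the unique minimizer of a suitably weighted time-fuel cost, for an open set of initial states and with arbitrarily small fuel consumption.

We then return to a constant mass and replace the ground by a regular pyramid with at least four faces. For every vehicle whose maximal thrust exceeds its weight, there are a slope and an initial state from which every landing has infinitely many contacts on one Max arc.

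## 1 Introduction

The number of contacts between a powered descent and its state constraint matters in two ways. It determines which structures a shooting method must examine, and isolated contacts are a standard hypothesis in lossless convexification [2, 3]. We study this number for the model

$$\dot r=v,\qquad \dot v=\frac Tm u-g,\qquad \dot m=-q\|u\|. \tag{1}$$

Here $r=(x,y,z)$ is the position, $v$ the velocity, $m$ the mass and $g=g_0e_z$ the gravity. The constants $T>0$ and $q\ge0$ are the thrust and the mass flow rate at unit throttle. The control satisfies $u_{min}\le\|u\|\le u_{max}$ and makes an angle at most $\theta$ with the vertical. The position must stay in a cone $K$.

The closest earlier work is that of Leparoux, Hérissé and Jean [1], who prove that the throttle has a Max-Min-Max or Max-Singular-Max form. For $q=0$ and $K=\{z\ge0\}$, they show that each Max or Min arc carries at most one contact. Without singular arcs this gives at most three contacts, and at most two when the minimal thrust is below the weight [1, Lemma 4.2, Corollary 4.3]. They expect the same conclusions when the mass varies only slightly [1, Remark 4.1].

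The fuel-optimal problem with state constraints is also analyzed in [4]. For quadratic costs, ground avoidance is treated in [5], and a pyramidal constraint in [6], where the guidance law is assembled from a free arc, a face arc and an edge arc. We know of no earlier bound on the number of contacts for (1) with $q>0$.

The aim of this paper is to find how far the count of [1] extends. The terms used below are defined in Section 2. In particular, an extremal is *regular* if neither its switching function nor its velocity adjoint vanishes on an interval.

**Theorem 1.1.** *Let $K=\{z\ge0\}$, $q>0$ and $z(0)>0$. A regular extremal has at most two contacts on each Max or Min arc, and at most four contacts in all. If $Tu_{min}<mg_0$ throughout the flight, it has at most three.*

Each of these bounds exceeds its constant-mass counterpart by one. All three are attained, however little the mass varies.

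**Theorem 1.2.** *Let $K=\{z\ge0\}$, $q>0$ and $\varepsilon>0$. Let $m_*$ exceed the empty mass and satisfy*

$$Tu_{max}\cos\theta<m_*g_0<Tu_{max},\qquad Tu_{min}\ne m_*g_0 .$$

*There exist $c>0$ and a nonempty open set of initial states $(r_0,v_0,m_0)$ from which the cost $c\,t_f-m(t_f)$ has a unique minimizer among all landings, with the following properties.*

1. *It is a regular extremal, and $|m-m_*|<\varepsilon$ throughout the flight.*
2. *It has exactly four contacts if $Tu_{min}>m_*g_0$, and exactly three if $Tu_{min}<m_*g_0$.*
3. *Two of these contacts lie on the last Max arc.*

In the last result the mass is constant, and the ground is replaced by the regular pyramid $K_N$ with $N$ faces of slope $\gamma\in(0,\frac\pi2)$. Set

$$a=\frac{Tu_{max}}{m_0},\qquad \theta_0=\min(\theta,\gamma),\qquad \Pi=\frac{a\cos\theta_0-g_0}{a\sin\theta_0\tan\gamma}.$$

**Theorem 1.3.** *Let $q=0$, $N\ge4$ and $K=K_N$. There is a constant $\Pi_N>0$, depending only on $N$, such that the following holds when $\Pi=\Pi_N$.*

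1. *There is an initial state $X^*$, with position interior to $K_N$, from which all landings coincide until they first reach the target. This common trajectory is a single Max arc with infinitely many isolated contacts.*
2. *Fix a cost $\int_0^{t_f}(c_0+c_1\|u\|)\,dt$, with $c_0,c_1\ge0$ not both zero. For every $k$, there is a neighbourhood of $X^*$ from which every optimal landing has at least $k$ contacts. If $u_{min}=0$, optimal landings exist from a nonempty open subset of this neighbourhood.*

*If $\tan\theta<\cos(\pi/N)\tan\gamma$, the same holds for all $\Pi\in[\Pi_N,\Pi_N+\eta]$, for some $\eta=\eta(N,\gamma,\theta)>0$.*

**Remark 1.1.** If $a>g_0$, then $\Pi$ takes every positive value as $\gamma$ ranges over $(0,\frac\pi2)$. Theorem 1.3 therefore applies to every such vehicle, for a suitable slope. In Theorem 1.2, the weight $c$ and the initial states depend on $\varepsilon$, and nothing is claimed for $c=0$ with free final time. The circular cone and the pyramid with three faces are not treated here.

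Accumulating contacts are classical for state constraints of order three [7]. For a single-input chain of integrators with box constraints, time-optimal chattering requires at least four integrators [8]. In Theorem 1.3, by contrast, the constraints are linear and of order two, and at most one is active at any time before touchdown.

We borrow two ideas. Looking for solutions invariant under a dilation combined with a rotation comes from the theory of chattering [9]. The quadratic $L^1$ estimate of Section 4.3 is a standard tool for bang-bang controls [10].

Section 2 states the problem and the optimality conditions. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. An elementary lemma is left to the Appendix.

## 2 Problem statement

### 2.1 Formulation

Let $0\le u_{min}<u_{max}$ and $\theta\in(0,\frac\pi2)$, and let $m_e>0$ be the empty mass. The admissible directions and controls are

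$$\mathcal D=\{d\in\mathbb R^3:\|d\|=1,\ d_z\ge\cos\theta\},\qquad \mathcal U=\{\alpha d:\ u_{min}\le\alpha\le u_{max},\ d\in\mathcal D\}.$$

A *landing* is a solution of (1) on an interval $[0,t_f]$ with $u\in\mathcal U$, $r\in K$, $m>m_e$ and $r(t_f)=v(t_f)=0$.

**Problem 1.** Minimize a given cost among the landings issued from $(r_0,v_0,m_0)$, with $t_f$ free.

A *contact* is a connected component of $\{t\in[0,t_f]:r(t)\in\partial K\}$. It is either a contact point or a boundary interval, and touchdown is counted, as in [1]. The horizontal part of a vector $p$ is denoted by $\overline p$.

### 2.2 Optimality conditions

Let $K=\{z\ge0\}$. The maximum principle ([11, Theorem 9.5.1], written out for this problem in [1, Section 2.2]) attaches to an optimal landing a velocity adjoint $p$ and a mass adjoint $p_m$ such that:

1. $\overline p$ is affine, $p_z$ is convex and Lipschitz, and $p_z$ is affine on every interval where $z>0$;
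2. $\dot p_m=T\langle p,u\rangle/m^2$;
3. for a.e. $t$, the control maximizes $\frac Tm\langle p,u\rangle-qp_m\|u\|$ over $\mathcal U$.

We call *extremal* a landing equipped with such a pair $(p,p_m)$. Set

$$S=\max_{d\in\mathcal D}\langle p,d\rangle,\qquad \Psi=\frac TmS-qp_m .$$

The function $S$ is convex, since it is a maximum of convex functions. Moreover $\langle p,u\rangle=\|u\|S$, so that

$$\dot\Psi=\frac Tm\dot S. \tag{2}$$

The throttle is $u_{max}$ where the switching function $\Psi$ is positive, and $u_{min}$ where it is negative. Where $p$ and $u$ are nonzero, the direction $d=u/\|u\|$ satisfies [1, Lemma 3.1]

$$d_z=\max\Big(\cos\theta,\ \frac{p_z}{\|p\|}\Big). \tag{3}$$

An extremal is *regular* if neither $\Psi$ nor $p$ vanishes identically on an interval. Some restriction of this kind is necessary, since every landing minimizes a constant cost.

## 3 General results with an altitude constraint

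Consider a regular extremal with $q>0$ and $z(0)>0$. By (2), $\Psi$ is nonincreasing and then nondecreasing. As in [1], we obtain a first Max arc $[0,t_1]$, a Min arc $[t_1,t_2]$ and a last Max arc $[t_2,t_f]$, some of which may be trivial. If $\Psi\ge0$ everywhere, we take $t_1=t_2=0$.

When $t_1>0$, the function $\Psi$ vanishes at $t_1$ and is negative just after. The convexity of $S$ then gives

$$\dot S<0\quad\text{on }(0,t_1). \tag{4}$$

A *hop* is an interval $(b,b')$ on which $z>0$, with $z=\dot z=0$ at both ends. The gaps between contacts are hops, so there is one more contact than there are hops. A hop is *inner* if it is contained in one arc. Inner hops are impossible when $q=0$. For $q>0$ they are limited by the following lemma.

**Lemma 3.1.** *Let $(b,b')$ be an inner hop.*

1. *If it lies on the first Max arc, then $\ddot z>0$ at almost every time $t>b'$ at which $\|u(t)\|=u_{max}$.*
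2. *If it lies on the Min arc or on the last Max arc, then $b'=t_f$.*

*Proof.* The velocity $\dot z$ vanishes at $b$, takes a positive value, then a negative value, and vanishes at $b'$. Hence there are times $\tau_1<\tau_2<\tau_3$ in the hop at which $\ddot z$ has the signs $+,-,+$. In particular the throttle $\alpha$ of the arc is positive. Since $p$ is affine and not identically zero on the hop, we can choose these times so that (3) holds.

Let $\sigma$ be the affine function on $\mathbb R$ that equals $g_0m/(T\alpha)$ on the arc. It is strictly decreasing, and $\ddot z=g_0(d_z/\sigma-1)$ on the arc.

*Case 1: $\sigma(\tau_3)<\cos\theta$.* The mass is nonincreasing, so $\ddot z>0$ at every later time at which $\|u\|\ge\alpha$. This gives Point 1. In the situation of Point 2 it gives $\ddot z>0$ on $[\tau_3,t_f]$, and $\dot z(b')=\dot z(t_f)=0$ forces $b'=t_f$.

*Case 2: $\sigma(\tau_3)\ge\cos\theta$.* Let $\hat p$ be the affine function on $\mathbb R$ that equals $p$ on the hop. By (3), the function $F=\hat p_z-\sigma\|\hat p\|$ has the signs $+,-,+$ at $\tau_1,\tau_2,\tau_3$, and $S=\|\hat p\|$ near $\tau_3$. Lemma A.1 gives $\dot S(\tau_3)>0$. By (4), the hop is not on the first Max arc.

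The throttle is therefore at least $\alpha$ on $[\tau_3,t_f]$, and on this interval

$$0<\frac{g_0m}{T\|u\|}\le\sigma .$$

By Lemma A.1 again, $F>0$ there. The vectors $p$ and $\hat p$ have the same horizontal part, and $p_z\ge\hat p_z>0$ by convexity. Consequently

$$d_z\ge\frac{p_z}{\|p\|}\ge\frac{\hat p_z}{\|\hat p\|}>\sigma .$$

Thus $\ddot z>0$ on $[\tau_3,t_f]$, and $b'=t_f$. ∎

*Proof of Theorem 1.1.* At most two hops are not inner, since such a hop contains $t_1$ or $t_2$. Every hop contains times at which $\ddot z<0$. By Lemma 3.1, there is thus at most one inner hop on the first Max arc, and at most one on the other two arcs together. In particular each arc meets at most two contacts.

Suppose that there are two inner hops. By Point 1, the second is not on the last Max arc. It is then on the Min arc and ends at $t_f$, so $t_2=t_f$ belongs to no hop. In all cases there are at most three hops, hence at most four contacts.

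If $Tu_{min}<mg_0$, then $\ddot z<0$ on the Min arc, and so $z>0$ in its interior. At most one hop is then not inner. The Min arc carries no inner hop, so there is at most one inner hop by the previous paragraph. This gives at most three contacts. ∎

## 4 Specific results with a slowly varying mass

This section proves Theorem 1.2. The change of scale

$$(r,v,m,u)(t)\mapsto(\lambda^2r,\lambda v,m,u)(t/\lambda)$$

maps the problem with parameters $(q,c)$ onto the problem with parameters $(q/\lambda,c/\lambda)$. It is therefore enough to prove the theorem for one value of $q$, which we take small. We also shift time, so that the flight takes place on $[t_0,t_f]$ with $t_0<0$.

We look for a control $u=\alpha\,p/\|p\|$, where $\alpha=u_{min}$ on $(t_1,t_2)$ and $\alpha=u_{max}$ elsewhere. The horizontal adjoint $\overline p(t)$ is the vector $(t,\beta)$, with $\beta>0$, rotated through an angle $\vartheta$. The vertical adjoint $p_z$ is positive, convex and piecewise affine, with corners at the contacts. The pointing constraint will be inactive, so that $S=\|p\|$.

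Put $m_1=m(t_1)$ and

$$f=\frac{T\alpha}{m}\frac{p_z}{\|p\|}-g_0,$$

so that $\ddot z=f$. Each hop $(b,b')$ must satisfy

$$\int_b^{b'}\phi f\,dt=0\quad\text{for every affine function }\phi. \tag{5}$$

By (2), the switching times must satisfy

$$\int_{t_1}^{t_2}\frac{\dot S}m\,dt=0. \tag{6}$$

### 4.1 The contacts before touchdown

Set $n=3$ if $Tu_{min}>m_*g_0$, and $n=2$ otherwise. We start from a *reference configuration*, in which

$$q=0,\qquad m=m_*,\qquad p_z\equiv1,\qquad \vartheta=0,\qquad t_1=-t_2 .$$

Then $S=(1+\beta^2+t^2)^{1/2}$ and (6) holds. On the Max and Min arcs, $f$ equals respectively

$$f_{max}=\frac{Tu_{max}}{m_*S}-g_0,\qquad f_{min}=\frac{Tu_{min}}{m_*S}-g_0 .$$

**Lemma 4.1.** *One can choose $\beta>0$, $t_2>0$ and times $b_1<\dots<b_n$, with $b_1<t_1$ and $b_n>t_2$, such that in the reference configuration:*

1. *the intervals $(b_i,b_{i+1})$ are hops of a solution of $\ddot z=f$, and $f$ is continuous and positive near each $b_i$;*
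2. *the system formed by (5) for these hops and by (6) has an invertible Jacobian with respect to $(b_1,b_2,t_2)$ if $n=2$, and with respect to $(b_1,b_2,b_3,t_1,t_2)$ if $n=3$.*

*Proof. Case $n=2$.* Here $f_{min}<0$. Choose $\beta$ with $f_{max}(0)>0$. For small $t_2$, there is $b>t_2$ with $\int_0^bf=0$ and $f_{max}(b)>0$. Since $f$ is even, $(b_1,b_2)=(-b,b)$ is a hop.

Equation (6) does not involve the $b_i$, and its derivative in $t_2$ is positive. The Jacobian determinant of $(\int f,\int tf)$ with respect to $(b_1,b_2)$ is $f(b_1)f(b_2)(b_1-b_2)\ne0$. This gives Point 2.

*Case $n=3$.* Let $\beta_0>0$ be the value of $\beta$ for which $f_{min}(0)=0$. For this value, $f_{min}(t)<0$ when $t\neq0$, and $f_{max}(0)>0$. We can thus fix $\delta>0$ such that

$$\min_{[0,2\delta]}f_{max}>\max_{[0,\delta]}|f_{min}|,\qquad \int_0^\delta(\delta-t)f_{min}\,dt<0 .$$

Take $\beta$ slightly smaller than $\beta_0$. Both inequalities persist, and now $f_{min}(0)>0$.

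For $t_2\in(0,\delta]$, solve $\ddot z=f$ with $z(0)=\dot z(0)=0$. The first inequality gives $\dot z(2\delta)>0$. For small $t_2$ we have $z>0$ on $(0,2\delta]$, whereas $z(\delta)<0$ for $t_2=\delta$.

Choose the smallest $t_2$ for which $z$ fails to be positive on $(0,2\delta]$. Then $z\ge0$, and $z$ has a first zero $b\in(0,2\delta)$. So $(0,b)$ is a hop. It needs the signs $+,-,+$ of $f$, and $f_{min}$ is decreasing on $[0,\infty)$, hence $b>t_2$. By parity, Point 1 holds with $(b_1,b_2,b_3)=(-b,0,b)$.

Let $(b_1',b_2',b_3',t_1',t_2')$ belong to the kernel of the Jacobian, and set $J=f_{max}(t_2)-f_{min}(t_2)>0$. Linearizing (5) with $\phi=b+t$ on the first hop and $\phi=b-t$ on the second gives

$$t_1'=t_2'=-\frac{b\,f(0)}{(b-t_2)J}\,b_2' .$$

Linearizing (6) gives $t_1'+t_2'=0$. Hence $t_1'=t_2'=b_2'=0$. Taking $\phi=1$ then gives $b_1'=b_3'=0$. ∎

We complete the reference configuration by choosing $t_0<b_1$ such that $f>0$ on $[t_0,b_1]$. Note that $f_{max}>0$ on all of $[t_0,b_n]$. On this interval, therefore,

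$$d_z>\frac{m_*g_0}{Tu_{max}}>\cos\theta .$$

We now perturb this configuration. Give $p_z$ the slope $\nu_0$ on $[t_0,b_1]$ and the slope $\nu_i$ on $[b_i,b_{i+1}]$. Set $h=p_z(b_2)$ if $n=3$, and $h=p_z(0)$ if $n=2$. In each case there are eight free parameters:

$$\xi=(\vartheta,\beta,h,m_1,t_0,\nu_0,\nu_1,\nu_2)\ \text{ if }n=3,\qquad \xi=(\vartheta,\beta,h,m_1,t_0,\nu_0,\nu_1,t_1)\ \text{ if }n=2 .$$

By the implicit function theorem, (5) and (6) determine the remaining times as smooth functions of $(\xi,q)$ near the reference value. The altitude stays positive between the contacts, because it changes little in the $C^1$ norm and $f$ stays positive near each $b_i$.

Fix a small open ball $\Xi$ of parameters, close to the reference value, on which the slopes $\nu_i$ increase strictly with $i$ and $|m_1-m_*|<\varepsilon/2$. From now on, $C$ denotes positive constants independent of $\xi\in\Xi$ and of small $q$. All limits as $q\to0$ are uniform on $\Xi$.

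### 4.2 The last hop

**Lemma 4.2.** *For small $q>0$ and every $\xi\in\Xi$, one can prolong $p_z$ affinely after $b_n$, with a larger slope, so that $z$ has a further hop $(b_n,t_f)$. The pointing constraint is inactive on this hop. The new slope and $t_f$ depend continuously on $\xi$. The duration $D=t_f-t_0$ satisfies $D\to\infty$ and $qD\to0$ as $q\to0$.*

*Proof.* Write $t=b_n+\tau$, and regard $z$ as a function of $\tau\ge0$. Then

$$\ddot z=g_0\Big(\frac{d_z}\sigma-1\Big),\qquad \sigma=s-\kappa\tau,\qquad s=\frac{g_0m(b_n)}{Tu_{max}},\qquad \kappa=\frac{g_0q}T .$$

The inequalities $\cos\theta<s<d_z(b_n)<1$ hold with uniform margins. Set $L=\kappa^{-2/3}$, so that $\kappa L\to0$ and $\kappa L^2=\sqrt L$.

For $w\in[s-\kappa L,s]$, give $p_z$ the slope $\nu=w/\sqrt{1-w^2}$. This exceeds the earlier slopes, which are close to zero.

The function $p_z-\nu\|\overline p\|$ is increasing, because $\frac d{dt}\|\overline p\|<1$. It is at least $1/C$ at $b_n$, and it is bounded above because $\|\overline p\|\ge t$. Now $d_z$ and $w$ are the images of $p_z/\|\overline p\|$ and $\nu$ under $x\mapsto x/\sqrt{1+x^2}$. It follows that

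$$\frac1{C(1+\tau)}\le d_z-w\le\frac C{1+\tau}. \tag{7}$$

In particular $d_z>\cos\theta$. For small $q$ we deduce three facts on the interval $0\le\tau\le3L$.

- If $w=s$, then $\ddot z>0$.
- If $w=s-\kappa L$, then $\ddot z\le C/(1+\tau)-g_0\kappa L/2$ on $[0,L/2]$. Hence
$$z(L/2)\le CL\log(1+L)-\frac{g_0}{16}L^{3/2}<0 .$$
- For every $w$, we have $\ddot z\ge g_0(w/\sigma-1)\ge g_0(w-\sigma)/w\ge g_0\kappa(\tau-L)/w$. Hence $\dot z(3L)>0$.

For each $\tau>0$, the altitude is strictly increasing in $w$. It is positive for small $\tau$, uniformly in $w$. By the first two facts, there is exactly one $w$ for which $z$ is nonnegative on $(0,3L]$ and vanishes somewhere in this interval. By the third fact, the first zero lies in $(0,3L)$, so it is a double zero. This zero defines $t_f$.

On the resulting hop, $\ddot z$ takes the signs $+,-,+$. By Lemma A.1 it stays positive afterwards, so the zero is unique. The uniqueness of $(w,t_f)$ and compactness give continuity in $\xi$.

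By (7), $\ddot z>0$ on any fixed interval of $\tau$ once $q$ is small, so $D\to\infty$. Finally $qD=O(qL)=O(q^{1/3})$. ∎

Integrate the horizontal motion backward from $\overline r(t_f)=\overline v(t_f)=0$. We obtain a landing whose contacts are exactly $b_1,\dots,b_n,t_f$. The last two are on the last Max arc, and $|m-m_*|<\varepsilon$ for small $q$.

### 4.3 Global optimality

Problem 1 is not convex, so being an extremal is not enough. We compare our landing directly with all the others.

**Proposition 4.3.** *For small $q$, there is a continuous function $c:\Xi\to(0,\infty)$ such that the landing with parameter $\xi$ is a regular extremal and is the unique minimizer of $c(\xi)(t_f-t_0)-m(t_f)$ from its initial state.*

*Proof.* Prolong $p$ affinely after $t_f$, and prolong $\alpha$ by $u_{max}$ up to $t_f+D$. On $[t_0,t_f+D]$ we have $S\le CD$ and $|\dot S|\le C$. On this interval, every admissible throttle keeps the mass close to $m_*$, so the maximal thrust exceeds the weight.

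*Choice of the cost.* Set

$$\Gamma(t)=\frac{TS(t)}{m(t)}+\int_t^{t_f}\frac{qT\alpha S}{m^2}.$$

Then $\dot\Gamma=T\dot S/m$. By (6), $\Gamma$ takes the same value $\Lambda>0$ at $t_1$ and $t_2$, and $\Lambda\le C(1+qD^2)=o(D)$. Put $\Psi=\Gamma-\Lambda$. This function is negative exactly on $(t_1,t_2)$, and

$$|\Psi(t)|\ge C^{-1}\operatorname{dist}(t,\{t_1,t_2\}). \tag{8}$$

Indeed, on $[t_1,t_2]$ it is close in Lipschitz norm to its strictly convex reference value. Outside this interval, (8) follows from the monotonicity of $\dot S$ and from the uniform inequalities $\dot S(t_1)<0<\dot S(t_2)$. With $p_m=(TS/m-\Psi)/q$, the landing is therefore a regular extremal.

Next set

$$E=\Big(\frac{Tu_{max}}mS-g_0p_z\Big)(t_f),\qquad \chi=\frac E\Lambda,\qquad c=q(\chi-u_{max}).$$

We have $E\ge S(t_f)/C\ge D/C$. Hence $\chi\to\infty$, and $c>0$ for small $q$.

*An inequality satisfied by every landing.* Consider a landing from the same initial state, with position $\tilde r$, throttle $\tilde\alpha$, mass $\tilde m$ and final time $\tilde t_f$. Let $\mu_i>0$ be the jump of $\dot p_z$ at $b_i$. Two integrations by parts give

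$$\int_{t_0}^{\tilde t_f}\langle p,\ddot{\tilde r}\rangle\,dt=\langle\dot p(t_0),r_0\rangle-\langle p(t_0),v_0\rangle+\sum_{b_i<\tilde t_f}\mu_i\tilde z(b_i).$$

The sum is nonnegative, and it vanishes for our landing. Since $\langle p,\tilde u\rangle\le\tilde\alpha S$, we obtain

$$I(\tilde\alpha,\tilde t_f):=\int_{t_0}^{\tilde t_f}\Big(\frac{T\tilde\alpha}{\tilde m}S-g_0p_z\Big)dt\ \ge\ I(\alpha,t_f). \tag{9}$$

Equality requires $\tilde u=\tilde\alpha\,p/\|p\|$ almost everywhere.

*Comparison.* The cost of the competitor is

$$-m_0+q\int_{t_0}^{\tilde t_f}(\chi+\tilde\alpha-u_{max})\,dt .$$

Assume that it does not exceed ours. Prolong $\tilde\alpha$ by $u_{max}$ until the time $t'\ge\tilde t_f$ at which this expression equals our cost. Since $\chi\to\infty$, we have $t'-t_0=(1+o(1))D$, and so $t_2<t'<t_f+D$. The prolongation increases $I$, strictly if $t'>\tilde t_f$.

Set

$$\Delta=t'-t_f,\qquad \delta=\tilde\alpha-\alpha,\qquad Y=\int_{t_0}^{t'}|\delta|\,dt .$$

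Equality of the costs reads

$$\chi\Delta+\int_{t_0}^{t'}\delta\,dt=0, \tag{10}$$

so $|\Delta|\le Y/\chi$.

For $\lambda\in[0,1]$, the throttle $\alpha+\lambda\delta$ produces the mass $m_\lambda=m-\lambda q\int_{t_0}^t\delta$. Up to terms independent of $\lambda$,

$$I(\alpha+\lambda\delta,t')=\frac Tq\Big(-S(t')\log m_\lambda(t')+\int_{t_0}^{t'}\dot S\log m_\lambda\,dt\Big).$$

The second derivative in $\lambda$ is therefore $O(qDY^2)$. By the definition of $I$ and Fubini's theorem, the first derivative at $\lambda=0$ is

$$\int_{t_0}^{t'}\delta(t)\Big(\frac{TS(t)}{m(t)}+\int_t^{t'}\frac{qT\alpha S}{m^2}\Big)dt=\int_{t_0}^{t'}\Gamma\delta\,dt+O(qD|\Delta|Y).$$

Moreover $I(\alpha,t')-I(\alpha,t_f)=E\Delta+O(\Delta^2)$, since the integrand has a bounded derivative after $t_2$. Adding these expansions and using (9), we find

$$0\le E\Delta+\Lambda\int\delta+\int\Psi\delta+o(1)Y^2=-\int|\Psi||\delta|+o(1)Y^2 .$$

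The last equality uses (10) and $\Psi\delta\le0$. The factor $o(1)$ is uniform over all competitors.

Since $|\delta|\le u_{max}$, at least half of the integral $Y$ comes from times at distance at least $Y/(8u_{max})$ from $\{t_1,t_2\}$. By (8), $\int|\Psi||\delta|\ge Y^2/C$. For small $q$ this forces $Y=0$, and then $\Delta=0$. Inequality (9) now gives $\tilde t_f=t'=t_f$, and its equality case gives $\tilde u=u$. ∎

*Proof of Theorem 1.2.* Fix a small $q$. The map $\xi\mapsto(r_0,v_0,m_0,c)$ is continuous from $\Xi\subset\mathbb R^8$ to $\mathbb R^8$. We check that it is injective.

By Proposition 4.3, its value determines the landing and the control as functions of the elapsed time. Any affine function that is everywhere parallel to $(t,\beta)$ is a constant multiple of $(t,\beta)$. The azimuth of $u$ and the normalization $\|\dot{\overline p}\|=1$ therefore determine $\overline p$. This fixes $\vartheta$ and $\beta$. It also fixes $t_0$, because $\|\overline p\|$ is minimal at $t=0$. The direction of $u$ then determines $p_z$, and the remaining parameters are read from $p_z$ and from the landing.

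By invariance of domain, the image of the map is open. Any nonempty slice of the image at fixed $c$ is the required open set of initial states. ∎

**Remark 4.1.** These landings also minimize the fuel consumption for their own flight time. Moreover, their restriction to $[t_3,t_f]$, with $t_2<t_3<b_n$, is the unique minimum-time landing from its initial state. Indeed, a competitor satisfies $\tilde\alpha/\tilde m\le\alpha/m$ on this interval. Inequality (9), written from $t_3$, then excludes $\tilde t_f\le t_f$ unless the two landings coincide. So two contacts on one Max arc occur for the minimum-time problem as well.

## 5 Specific results with a pyramidal constraint

This section proves Theorem 1.3. Let $q=0$ and $N\ge4$. Identify the horizontal plane with $\mathbb C$, and set $\varphi=2\pi/N$ and $\omega=e^{i\varphi}$. Let $\Omega$ be the rotation through $\varphi$ about $e_z$. The pyramid is

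$$K_N=\{r:\langle n_j,r\rangle\ge0\text{ for all }j\in\mathbb Z\},\qquad n_j=(\omega^j\tan\gamma,\,1).$$

It is circumscribed about the glide-slope cone of [1]. The thrust acceleration $A=Tu/m_0$ belongs to the compact convex set

$$\mathcal B=\{A:\|A\|\le a,\ A_z\ge\|A\|\cos\theta\}.$$

We use the time-to-go $\tau$ as the variable, and denote derivatives in $\tau$ by primes.

### 5.1 Self-similar trajectories

We want the vehicle to touch face $j$ at $\tau=\lambda^j$, for some $\lambda>1$. For $\rho\in[0,1)$, with the convention $0^0=1$, define

$$p^j(\tau)=\sum_{l\ge0}\rho^l\,(\tau-\lambda^{j-l})_+\,n_{j-l}.$$

These functions satisfy

$$p^{j+1}(\lambda\tau)=\lambda\Omega\,p^j(\tau),\qquad p^{j+1}=\rho\,p^j\ \text{ on }[0,\lambda^{j+1}]. \tag{11}$$

On $(\lambda^j,\lambda^{j+1})$, let $A(\tau)$ be the unique maximizer of $\langle p^j(\tau),\cdot\rangle$ over $\mathcal B$. Define $r$ by $r''=A-g$ and $r(0)=r'(0)=0$. By (11),

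$$r(\lambda\tau)=\lambda^2\,\Omega\,r(\tau). \tag{12}$$

For all the parameters used below, we shall have

$$A=a\,(e^{i\psi}\sin\theta_0,\ \cos\theta_0),\qquad \psi\text{ nondecreasing},\qquad \psi(\lambda\tau)=\psi(\tau)+\varphi. \tag{13}$$

For $\rho=0$, this holds with $\psi=0$ on $(1,\lambda)$.

Positive values of $\rho$ will be used only when $\tan\theta<\cos(\varphi/2)\tan\gamma$, in which case $\theta_0=\theta$. On $[1,\lambda]$, the horizontal part of $p^0$ is

$$P(\tau)=\tan\gamma\,\Big(\frac\tau{1-\rho\omega^{-1}}-\frac1{1-\rho\omega^{-1}/\lambda}\Big).$$

By (11), the quotient $P/p^0_z$ runs along the segment from $\omega^{-1}\zeta$ to its value $\zeta$ at $\tau=\lambda$, which is

$$\zeta=\tan\gamma\ \frac{(1-\rho)(1-\rho/\lambda)}{(1-\rho\omega^{-1})(1-\rho\omega^{-1}/\lambda)} .$$

Write $\zeta=|\zeta|e^{-i\epsilon}$. Then $\epsilon>0$, and as $\rho\to0$ we have $\epsilon\to0$ and $|\zeta|\to\tan\gamma$, uniformly in $\lambda$.

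The segment lies at distance $|\zeta|\cos(\varphi/2)$ from the origin, and this exceeds $\tan\theta$ for small $\rho$. The pointing constraint is then always active. So (13) holds, with $\psi=\arg P$ increasing from $-\varphi-\epsilon$ to $-\epsilon$ on $[1,\lambda]$.

### 5.2 Contact conditions

Set $H(\tau)=\langle n_0,r(\tau)\rangle$. By (13),

$$H''=a\sin\theta_0\tan\gamma\,(\Pi+\cos\psi). \tag{14}$$

The tangency conditions $H(1)=H'(1)=0$ are therefore equivalent to

$$M_1=M_2=-\Pi,\qquad\text{where }M_k=\int_0^1k\tau^{k-1}\cos\psi\,d\tau. \tag{15}$$

Summing over the intervals $(\lambda^{-l},\lambda^{-l+1})$, $l\ge1$, gives

$$M_k(\lambda,\rho)=\int_1^\lambda k\tau^{k-1}\operatorname{Re}\frac{e^{i\psi(\tau)}}{\lambda^k\omega-1}\,d\tau. \tag{16}$$

Since $e^{i\psi}=P/|P|$ on $(1,\lambda)$, dominated convergence shows that $M_k$ is continuous in $(\lambda,\rho)$, including at $\rho=0$.

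**Lemma 5.1.** *There is $\Pi_N>0$ with the following property. Under the hypotheses of Theorem 1.3, one can choose $\lambda$ and $\rho$ so that $r$ stays in $K_N$ and, for $\tau>0$, meets $\partial K_N$ exactly at the times $\lambda^j$. At time $\lambda^j$, only face $j$ is active.*

*Proof. Solution with $\rho=0$.* In this case $M_k=G(\lambda^k)$, where

$$G(x)=\frac{(x-1)(x\cos\varphi-1)}{x^2-2x\cos\varphi+1}.$$

We have $G(1)=0$, and $G'$ has the sign of $(1+2\cos\varphi)x^2-2x-1$. Thus $G$ decreases on an interval $[1,x_*]$ with $x_*>1$, and increases afterwards.

On $\mathcal I=[\sqrt{x_*},x_*]$, the function $G(\lambda)$ is strictly decreasing and $G(\lambda^2)$ is strictly increasing. Their difference is positive at the left end and negative at the right end. They agree at a unique point $\lambda_N\in\mathcal I$, and we define $\Pi_N=-G(\lambda_N)>0$. This solves (15) when $\Pi=\Pi_N$. We also obtain

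$$\min\big(G(\lambda),G(\lambda^2)\big)\le-\Pi_N\le\max\big(G(\lambda),G(\lambda^2)\big)\quad\text{for }\lambda\in\mathcal I. \tag{17}$$

*Solutions for larger $\Pi$.* Assume $\tan\theta<\cos(\varphi/2)\tan\gamma$. The angle $\phi_k=\arg(\lambda^k\omega-1)$ lies in $(\varphi,\frac{\pi+\varphi}2)$. Since $N\ge4$, it satisfies $2\pi-2\phi_k>\pi-\varphi\ge\varphi$.

Choose $\rho_1>0$ so small that, for $\lambda\in\mathcal I$ and $0<\rho\le\rho_1$, property (13) holds and

$$\epsilon<\frac\pi2,\qquad \sin\epsilon<\Pi_N,\qquad \varphi+\epsilon<2\pi-2\phi_k\quad(k=1,2). \tag{18}$$

We also require that $M_1-M_2$ keeps its sign at each end of $\mathcal I$ for $0\le\rho\le\rho_1$.

For $\rho>0$ we have $0<-\psi<2\pi-2\phi_k$ on $[1,\lambda]$, hence $\cos(\phi_k-\psi)<\cos\phi_k$. By (16), $M_k(\lambda,\rho)<G(\lambda^k)$. By (17) and compactness, there is $\eta>0$ such that

$$\min(M_1,M_2)\le-\Pi_N-\eta\quad\text{on }\mathcal I\times\{\rho_1\}.$$

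Let $\Pi\in[\Pi_N,\Pi_N+\eta]$. On $\mathcal I\times[0,\rho_1]$, consider the two continuous functions

$$M_1-M_2,\qquad \Pi+\Big(1-\frac\rho{\rho_1}\Big)\max(M_1,M_2)+\frac\rho{\rho_1}\min(M_1,M_2).$$

The first has opposite signs at the two ends of $\mathcal I$. The second is nonnegative at $\rho=0$ and nonpositive at $\rho=\rho_1$. By the Poincaré–Miranda theorem they have a common zero, and this zero solves (15).

*The state constraint.* By (12) and (15), $H$ has double zeros at $1$ and $\lambda^N$. We claim that $\Pi+\cos\psi>0$ near both ends of $(1,\lambda^N)$. If $\rho=0$, the values of $\cos\psi$ there are $1$ and $\cos\varphi\ge0$. If $\rho>0$, the value at both ends is $\cos(\varphi+\epsilon)\ge-\sin\epsilon>-\Pi$, by (18).

On $(1,\lambda^N)$, the angle $\psi$ is monotone and varies by at most $2\pi$. By (14), the set where $H''\le0$ is therefore a single interval, away from both ends. So $H'$ increases from zero, is then nonincreasing, and finally increases to zero. It follows that $H>0$ on $(1,\lambda^N)$.

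The lemma follows from the identity $\langle n_j,r(\lambda^j\tau)\rangle=\lambda^{2j}H(\tau)$, valid for all $j\in\mathbb Z$. ∎

### 5.3 Number of contacts of optimal landings

Set $\tau_0=\sqrt\lambda$ and $X^*=(r(\tau_0),-r'(\tau_0))$. By Lemma 5.1, $t\mapsto r(\tau_0-t)$ is a landing from $X^*$. It starts in the interior of $K_N$, has maximal thrust, and has infinitely many isolated contacts.

Since $\Pi>0$, we have $a>g_0$, so $g$ is interior to $\mathcal B$. Any landing can thus be prolonged by rest at the origin, with thrust acceleration in $\mathcal B$.

*Proof of Theorem 1.3, Point 1.* Let $\tilde r$ be any trajectory in $K_N$, defined for $\tau\in[0,\tau_0]$, issued from $X^*$ and with thrust acceleration $\tilde A\in\mathcal B$. We prove that $\tilde r=r$.

The difference $e=\tilde r-r$ vanishes at $\tau_0$, together with its derivative. Moreover $\langle n_j,e(\lambda^j)\rangle\ge0$ for all $j\le0$. Taylor's formula gives

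$$0\le\sum_{l\ge0}\rho^l\langle n_{-l},e(\lambda^{-l})\rangle=\int_0^{\tau_0}\langle p^0,\tilde A-A\rangle\,d\tau .$$

By (11) and the definition of $A$, the integrand is nonpositive, so it vanishes almost everywhere. The maximizer is unique on $(1,\tau_0)$. Hence $\tilde A=A$ there, and $e(1)=e'(1)=0$.

Repeating the argument with $p^{-1},p^{-2},\dots$ gives $e=0$ on $[0,\tau_0]$. ∎

*Proof of Theorem 1.3, Point 2.* Consider optimal landings $r_\nu$ whose initial states tend to $X^*$ as $\nu\to\infty$. Prolong them by rest if necessary, and parametrize them by $\tau=\tau_0-t$.

Every weak limit in $L^2(0,\tau_0)$ of their thrust accelerations $A_\nu$ takes its values in $\mathcal B$ and generates a trajectory from $X^*$ in $K_N$. By the previous proof, this limit is $A$. Since $\|A_\nu\|\le a=\|A\|$, the convergence is strong in $L^2$. Also $r_\nu\to r$ uniformly.

Fix $j\le0$ and set $J_j=[\lambda^{j-1/2},\lambda^{j+1/2}]$. For large $\nu$, the position $r_\nu$ is interior to $K_N$ at both ends of $J_j$. We claim that $r_\nu$ has a contact in $J_j$ for large $\nu$.

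Otherwise, along a subsequence, $r_\nu$ is optimal between its end states on $J_j$ for the free-time problem in the interior of $K_N$. The maximum principle without state constraints gives an affine velocity adjoint $p_\nu$ and a multiplier $\pi_\nu\ge0$, not both zero. The control $u_\nu$ maximizes

$$\frac T{m_0}\langle p_\nu,u\rangle-\pi_\nu(c_0+c_1\|u\|)$$

over $\mathcal U$, and the Hamiltonian vanishes. If $p_\nu\equiv0$, the vanishing of the Hamiltonian gives $c_0+c_1\|u_\nu\|=0$ on $J_j$, which is impossible for large $\nu$.

After normalizing and extracting a subsequence, $p_\nu$ tends to a nonzero affine function $p$, and $A_\nu\to A$ almost everywhere. Hence $A/a$ maximizes $\langle p,\cdot\rangle$ over $\mathcal D$. We also have $\langle p,A\rangle\ge0$, because $\langle p_\nu,u_\nu\rangle\ge0$ wherever $\|u_\nu\|>u_{min}$.

If $\overline p\equiv0$, these two properties force $A$ to be vertical, contrary to (13). So $\overline p\not\equiv0$, and $e^{i\psi}=\overline p/|\overline p|$ on $J_j$.

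The argument of a nonzero affine function is either smooth, or constant apart from one jump of $\pi$. If $\rho=0$, however, $\psi$ jumps by $\varphi<\pi$ at $\lambda^j$. If $\rho>0$, the horizontal derivative of $p^0$ jumps by $\tan\gamma$ at $\tau=1$, so $\psi'$ jumps there by

$$\operatorname{Im}\frac{\tan\gamma}{P(1)}=\frac{\tan\gamma\,\sin(\varphi+\epsilon)}{|P(1)|}>0 .$$

By (13) it also jumps at $\lambda^j$. Both cases give a contradiction, which proves the claim.

Applying the claim to $j=0,-1,\dots,-k+1$ gives $k$ distinct contacts for large $\nu$. Since the sequence was arbitrary, the required neighbourhood exists.

Finally, let $u_{min}=0$. The admissible thrust accelerations then fill $\mathcal B$. The set of states from which a landing exists is convex, as one sees by prolonging two landings to a common final time. This set contains a neighbourhood of $(e_z,0)$. Indeed, $g$ is interior to $\mathcal B$, so nearby states can be steered to $(e_z,0)$ inside $K_N$ and then brought down vertically. Therefore $X^*$ lies in the closure of the interior of this set.

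From any state in this set, minimizing sequences have bounded duration, because

$$\frac T{m_0}\int_0^{t_f}\|u\|\,dt\ge g_0t_f-v_z(0).$$

The dynamics are affine, $\mathcal U$ is compact and convex, and the cost is convex. An optimal landing therefore exists, by weak compactness and lower semicontinuity. ∎

**Remark 5.1.** For the square pyramid, $\lambda_4\approx1.839$ is the real root of $\lambda^3=\lambda^2+\lambda+1$, and

$$\Pi_4=\frac{\lambda_4-1}{\lambda_4^2+1}\approx0.191 .$$

With $\gamma=60^\circ$ and $\theta=20^\circ$, the interval of thrust-to-weight ratios given by Theorem 1.3 starts at about $1.21$.

**Remark 5.2.** By (12) and Lemma 5.1, the direction of $r$ stays at a positive distance from the edges of $K_N$. Rounding the edges slightly gives a smaller convex cone, smooth away from its apex, which still contains $r$. Point 1 of Theorem 1.3 holds for this cone as well.

## A Appendix

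**Lemma A.1.** *Let $p:\mathbb R\to\mathbb R^3$ be affine. Let $\sigma$ be affine and strictly decreasing, with zero $t_\infty$. Assume that $F=p_z-\sigma\|p\|$ has the signs $+,-,+$ at times $\tau_1<\tau_2<\tau_3<t_\infty$. Then $\frac d{dt}\|p\|(\tau_3)>0$, and $F>0$ on $[\tau_3,t_\infty)$.*

*Proof.* The function $\|p\|$ is convex. It is differentiable at $\tau_3$, since $F(\tau_3)>0$ implies $p(\tau_3)\ne0$. Suppose that its derivative there is nonpositive. Then $\sigma$ and $\|p\|$ are both nonnegative, nonincreasing and convex on $[\tau_1,\tau_3]$, so their product is convex. This makes $F$ concave on that interval, contradicting its signs. The first assertion follows, and in particular $\dot p\ne0$.

The polynomial

$$\Phi=p_z^2-\sigma^2\|p\|^2=F\,(p_z+\sigma\|p\|)$$

therefore has degree four and a negative leading coefficient. Since $\Phi(\tau_1)>0$ and $\Phi(t_\infty)\ge0$, it has a root in $(-\infty,\tau_1)$ and a root in $[t_\infty,\infty)$. The zeros of $F$ in $(\tau_1,\tau_2)$ and $(\tau_2,\tau_3)$ are two more roots. There can be no others, so $F$ does not vanish on $[\tau_3,t_\infty)$. ∎
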